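\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=28mm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pr}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{note}{Note}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\epsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\toP}{\stackrel{P}{\to}}
\newcommand{\tod}{\stackrel{d}{\to}}

\title{Joint order restricted estimation in an additive hazard model with nearly collinear covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we ask whether an increasing and a decreasing parameter function in Aalen's additive hazard model should be isotonised separately or together, when their covariates are strongly correlated. We consider discrete covariates whose correlation differs from one by a quantity of order $n^{-2\alpha}$, with $0<\alpha<1/2$. The componentwise estimator of Anevski and Merai then has rate $n^{(1-2\alpha)/3}$ and a Chernoff limit. We show that the joint least squares projection acts as a smoother, although it has no tuning parameter. For $\alpha\le 2/9$ it is asymptotically normal, at the faster rate $n^{1/3-\alpha/2}$. Its error is of smaller order than that of the componentwise estimator for $\alpha<1/4$, and in general of larger order for $\alpha>1/4$. For $\alpha\ge1/3$ it is inconsistent, and its limit is given by a singular boundary value problem. The proofs identify the fit with a taut string in a tube whose width is selected by the data.
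\end{abstract}

\section{Introduction}

In this paper we compare two ways of imposing monotonicity on the parameter functions in the additive hazard model
\begin{equation}\label{eq:model}
 h_z(t)=\beta_0(t)+\beta_1(t)z_1+\beta_2(t)z_2
\end{equation}
of Aalen \cite{aalen}, for right censored data with strongly correlated covariates $z_1,z_2$.

Anevski and Merai \cite{AM} project each component of Aalen's estimator separately on the monotone functions. For a nonsingular design they obtain the rate $n^{1/3}$ and a Chernoff limit. They point out that one model may contain both a {\em late onset} effect, with $\beta_1$ increasing, and an {\em early onset} effect, with $\beta_2$ decreasing, as for an exposure and a genotype. If the two covariates are correlated, then so are the errors in the two components. It is then natural to project the components {\em jointly}, in the metric given by the covariance of the covariates. Does this help?

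One might expect only the constants to change. We show that under strong correlation both the rate and the type of the limit change. The informal reason is as follows. The sum $s=\beta_1+\beta_2$ is well determined by the data, the difference $u=\beta_1-\beta_2$ is poorly determined, and the order restrictions say that $|ds|\le du$. Every increase in the fitted $u$ therefore gives the fitted $s$ some total variation with which to follow the noise. The gain from this is concave, so the increases are best spread evenly over time. This acts as a {\em roughness penalty} on $u$. When the data say very little about $u$, the same gain makes the fitted $u$ far too steep.

Several earlier results are related to our problem. Monotone versions of Aalen's estimator appear in \cite{huang,AM,AM2}. Joint isotonic regression of a vector response goes back to \cite{SIK}, and asymptotics for nearly singular designs are used in \cite{KF}. The closest limit theory is that of \cite{GMW}, for current status data with competing risks. There the joint and the componentwise estimator have the same rate, and simulations favour the joint one. In additive isotonic regression the joint fit has Chernoff limits \cite{MY}. The closest criterion is that of \cite{WFZL}, who fit the sum of an increasing and a decreasing spline with a quadratic penalty on their difference. That least squares under a convex constraint can have a suboptimal rate is shown in \cite{chatterjee}.

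Taut strings in a prescribed tube are used for regression in \cite{MvdG,DK}, and pointwise limits for them are given in \cite{MvdG,GGC}. For Brownian motion in a tube of constant width, \cite{LS} proves a law of large numbers for the energy of the string, \cite{schertzer} proves a central limit theorem, and \cite{LP} finds the limiting constant, which we use. Our tube is random, varies with time, and is determined by the string itself. We have not found the resulting normal limit, or the transitions described below, in the literature.

We proceed as follows. Section \ref{sec:model} gives the model and a Gaussian approximation. The collinearity is measured by
\begin{equation}\label{eq:eps}
 \eps_n=\Big(\frac{1-\gamma_n}{1+\gamma_n}\Big)^{1/2}\sim\lambda n^{-\alpha},\qquad \lambda>0,\quad 0<\alpha<1/2,
\end{equation}
where $\gamma_n$ is the empirical correlation of the covariates. In Section \ref{sec:estimators} we define the componentwise estimator $\tilde\beta$ and the joint estimator $\beta^*$. We check that $\tilde\beta$ has a Chernoff limit at the rate $(n\eps_n^2)^{1/3}$, and characterise $\beta^*$ by a taut string. Section \ref{sec:strings} studies the total variation of the slope of such strings.

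Section \ref{sec:limits} contains the two main results. Theorem \ref{thm:normal} states that, for $\alpha<1/3$,
\[
 \beta_1^*(t_0)-\beta_1(t_0)=n^{-1/3}\eps_n^{-1/2}\,\xi_n-\tfrac12\,n^{-2/3}\eps_n^{-2}\,(\psi'(t_0)+o_P(1)),
\]
where $\xi_n$ is asymptotically centred normal and $\psi$ is the limiting half-width of the tube. Theorem \ref{thm:inconsistent} states that, for $\alpha\ge1/3$,
\[
 (n\eps_n^3)^{1/2}(\beta_1^*(t_0)-\beta_1(t_0))\toP-\tfrac12\psi'(t_0),
\]
where $\psi$ now solves a boundary value problem. By Corollary \ref{cor:compare} the ranking of the two estimators is reversed at $\alpha=1/4$. Section \ref{sec:discussion} comments on the scope of the results.

\section{The survival analysis model with nearly collinear covariates}\label{sec:model}

We follow $n$ independent individuals over the time interval $[0,1]$. Their covariates $z=(z_1,z_2)$ are nonrandom and lie in a fixed finite set ${\cal Z}\subset\R^2$, and their hazards are given by (\ref{eq:model}). Among the $n_z$ individuals with covariate $z$, let $N_z$ count the observed events and $Y_z$ those at risk. Then $M_z=N_z-\int_0^\cdot Y_zh_z\,dt$ is a martingale under the following assumptions, cf.\ \cite{ABGK}. They are in force throughout the paper.

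\begin{ass}\label{ass:beta}
We have $\beta_0\in C^1[0,1]$ and $\beta_1,\beta_2\in C^2[0,1]$. On $[0,1]$, $\beta_1'>0>\beta_2'$ and $h_z>0$ for all $z\in{\cal Z}$.
\end{ass}

\begin{ass}
The censoring time $C$ is independent of the event time. Its law depends only on $z$, and $P(C\ge t)$ is positive and continuously differentiable on $[0,1]$.
\end{ass}

\begin{ass}
The two covariates have the same empirical variance, and (\ref{eq:eps}) holds. The set ${\cal Z}$ has at least two points with $z_1=z_2$ and at least one with $z_1\ne z_2$. There are $\pi_z>0$ such that $n_z/n\to\pi_z$ if $z_1=z_2$, and $n_z/(n\eps_n^2)\to\pi_z$ if $z_1\ne z_2$.
\end{ass}

The basic example is a pair of indicators with the same prevalence, which disagree for about $n^{1-2\alpha}$ of the individuals.

Let $B_k(t)=\int_0^t\beta_k$ and $x_z=(1,z_1,z_2)^T$. Aalen's estimator $\hat B$ of $B$ solves
\[
 \Big(\sum_zY_zx_zx_z^T\Big)\,d\hat B=\sum_zx_z\,dN_z,
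\]
with $d\hat B=0$ when the matrix is singular. Let $\bar B$ agree with $\hat B$ at $0$, at $1$ and at the observed event times, and be linear in between. Its left derivative $\bar\beta$ is the naive estimator of \cite{AM}. We write
\[
 s=\beta_1+\beta_2,\qquad u=\beta_1-\beta_2,\qquad S=B_1+B_2,\qquad U=B_1-B_2,
\]
and use the same letters for all estimators. By Assumption \ref{ass:beta}, $u'>|s'|$.

\begin{lem}\label{lem:kmt}
On an enlarged probability space there are continuous centred Gaussian processes $Z_n=(Z_{n,1},Z_{n,2})$, with independent increments and $\Cov Z_n(t)=\int_0^t\Sigma_n$, such that uniformly on $[0,1]$
\begin{align*}
 \bar S-S&=n^{-1/2}Z_{n,1}+O_P(n^{-1}\log n),\\
 \eps_n^2(\bar U-U)&=\eps_nn^{-1/2}Z_{n,2}+O_P(n^{-1}\log n).
\end{align*}
Moreover $\Sigma_n\to\operatorname{diag}(\sigma_1^2,\sigma_2^2)$ in $C^1[0,1]$, with $\sigma_1,\sigma_2>0$ given by (\ref{eq:sigma}). The same holds for $\hat S$ and $\hat U$.
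\end{lem}

\begin{proof}
$(i)$ {\em Linearisation.} Put
\[
 \Theta=(B_0,S,\eps_n^2U)^T,\quad w_z=\big(1,\tfrac{z_1+z_2}2,\tfrac{z_1-z_2}2\big)^T,\quad
 H_n=\frac1n\sum_zY_zw_zw_z^T\operatorname{diag}(1,1,\eps_n^{-2}).
\]
Where $H_n$ is invertible, $H_n\,d(\hat\Theta-\Theta)=n^{-1}\sum_zw_z\,dM_z$. The at risk probabilities $P_z=EY_z/n_z$ are positive and $C^1$. Hence $\bar H_n=EH_n$ converges in $C^1$ to a matrix $H$, and its entries $(3,1)$ and $(3,2)$ are $O(\eps_n^2)$ in $C^1$. The limit $H$ is block triangular with positive definite diagonal blocks. Thus $\bar H_n^{-1}\to H^{-1}$ in $C^1$, and the entries $(3,1)$ and $(3,2)$ of $\bar H_n^{-1}$ are also $O(\eps_n^2)$ in $C^1$.

Let $L=n^{-1}\sum_z\int\bar H_n^{-1}w_z\,dM_z$, and let $\Sigma_n$ be the derivative of the covariance of $\sqrt n(L_2,L_3/\eps_n)$. If $z_1=z_2$, the third coordinate of $\bar H_n^{-1}w_z$ is $O(\eps_n^2)$. The off-diagonal entry of $\Sigma_n$ is therefore $O(\eps_n)$ in $C^1$, and the diagonal entries converge in $C^1$ to the positive functions
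\begin{equation}\label{eq:sigma}
 \sigma_1^2=\sum_{z_1=z_2}\pi_zP_zh_z(H^{-1}w_z)_2^2,\qquad
 \sigma_2^2=\sum_{z_1\ne z_2}\pi_zP_zh_z(H^{-1}w_z)_3^2 .
\end{equation}

Since $\sup|Y_z-EY_z|=O_P(n_z^{1/2})$, the first two columns of $\bar H_n-H_n$ are uniformly $O_P(n^{-1/2})$, and the third is $O_P(n^{-1/2}\eps_n^{-1})=o_P(1)$. So $H_n^{-1}$ is bounded on $[0,1]$ with probability tending to one, and then
\[
 \hat\Theta-\Theta-L=\int H_n^{-1}(\bar H_n-H_n)\,dL .
\]
The predictable variations of $L_1,L_2,L_3$ are $O(1/n)$, $O(1/n)$ and $O(\eps_n^2/n)$. By Lenglart's inequality the last integral is uniformly $O_P(1/n)$. The jumps of $\hat\Theta$ are also uniformly $O_P(1/n)$, so the linear interpolation causes an error of the same order.

$(ii)$ {\em Coupling.} Code each observation as its observed time, with a minus sign if it is censored. Then $M_z$ is the image of $n_z(F_{n_z}-F)$ under a linear map that is bounded in the supremum norm. Here $F_{n_z}$ and $F$ are the empirical and the true distribution function of the codes in group $z$. By \cite{KMT}, $n_z(F_{n_z}-F)$ lies within $O_P(\log n)$ of a centred Gaussian process with the same covariance. The same is therefore true of $M_z$, independently for different $z$. The approximating process has covariance $n_z\int_0^{t\wedge t'}P_zh_z$, and thus independent increments. Integration by parts carries the approximation over to $L$.
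\end{proof}

\section{The two order restricted estimators}\label{sec:estimators}

For $|\gamma|<1$, consider minimising
\begin{equation}\label{eq:criterion}
 \int_0^1\big\{(\varphi_1-\bar\beta_1)^2+2\gamma(\varphi_1-\bar\beta_1)(\varphi_2-\bar\beta_2)+(\varphi_2-\bar\beta_2)^2\big\}\,dt
\end{equation}
over nondecreasing $\varphi_1$ and nonincreasing $\varphi_2$. This is a projection on a closed convex cone, and has a unique solution. Averaging between the event times preserves monotonicity and does not increase (\ref{eq:criterion}). So the solution is a step function, which we take to be left continuous.

The choice $\gamma=0$ gives the {\em componentwise estimator} $\tilde\beta$. It consists of the slopes of the greatest convex minorant of $\bar B_1$ and of the least concave majorant of $\bar B_2$. This is the estimator of \cite{AM} in its majorant form, up to the interpolation, which does not affect Proposition \ref{pr:chernoff} below.

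The choice $\gamma=\gamma_n$ gives the {\em joint estimator} $\beta^*$. It minimises the sum over the individuals of the squared $L^2$ distances between the fitted and the naive hazards, with the baseline left unrestricted. Its criterion is proportional to
\begin{equation}\label{eq:criterion2}
 \int_0^1\big\{(\varphi_1+\varphi_2-\bar s)^2+\eps_n^2(\varphi_1-\varphi_2-\bar u)^2\big\}\,dt .
\end{equation}

From now on $t_0\in(0,1)$ is fixed, and $W$ is a standard two-sided Brownian motion. We first record the benchmark, which follows from the classical cube root argument.

\begin{pr}\label{pr:chernoff}
For $0<\alpha<1/2$ and $k=1,2$,
\[
 (n\eps_n^2)^{1/3}(\tilde\beta_k(t_0)-\beta_k(t_0))\tod
 \big(\sigma_2^2(t_0)|\beta_k'(t_0)|\big)^{1/3}\operatorname*{argmax}_x\,(W(x)-x^2).
\]
\end{pr}

\begin{proof}
We take $k=1$, the other case being symmetric, and put $a_n=(n\eps_n^2)^{-1/3}$. The event $\tilde\beta_1(t_0)\le\beta_1(t_0)+va_n$ occurs if and only if the largest minimiser of
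\[
 x\mapsto a_n^{-2}\{\bar B_1(t_0+a_nx)-\bar B_1(t_0)-\beta_1(t_0)a_nx\}-vx
\]
is nonnegative. By Lemma \ref{lem:kmt} this process is the sum of three terms: a drift bounded below by $cx^2-vx$ with $c>0$, a two-sided Gaussian martingale with bounded variance rate, and a remainder that is uniformly $O_P(a_n\log n)$. Its minimisers are therefore tight. It converges in law, locally uniformly, to $\frac12\sigma_2(t_0)W(x)+\frac12\beta_1'(t_0)x^2-vx$. The argmax theorem of \cite{KP} and Brownian scaling finish the proof.
\end{proof}

On a compact interval, let ${\cal B}$ be the class of absolutely continuous functions $g$ such that $g'$ has bounded variation. Then $g''$ is a finite signed measure on the interior of the interval. For continuous $f$ and $r\ge0$, we call $g\in{\cal B}$ {\em taut in $(f,r)$} if $|g-f|\le r$, the positive part of $g''$ is carried by $\{g=f+r\}$, and the negative part is carried by $\{g=f-r\}$. This property is inherited by subintervals.

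If $r>0$, a taut function exists. Indeed, minimise $\int g'^2$ subject to $|g-f|\le r$, with $g=f$ at the end points. One-sided variations show that the minimiser is locally concave where $g<f+r$, and locally convex where $g>f-r$. In particular it is linear near the end points, and it is taut.

\begin{lem}\label{lem:kkt}
Let $R=\eps_n^2(\bar U-U^*)$. Then $R\ge0$, $R(0)=R(1)=0$, and $S^*$ is taut in $(\bar S,R)$. Furthermore $du^*\ge|ds^*|$, with equality on $\{R>0\}$.
\end{lem}

\begin{proof}
We may subtract $c1_{[0,t]}$ from $\beta_1^*$ for any $c\ge0$. We may also do so for small $c<0$, if $\beta_1^*$ jumps at $t$ or if $t=1$. Differentiating (\ref{eq:criterion2}) at $c=0$ gives $S^*-\bar S\le R$, with equality at $1$ and at the jumps of $\beta_1^*$. Adding $c1_{[0,t]}$ to $\beta_2^*$ gives $S^*-\bar S\ge-R$, with equality at $1$ and at the jumps of $\beta_2^*$. Thus the two functions cannot jump together at a point where $R>0$, and all the claims follow.
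\end{proof}

\section{The curvature of Brownian taut strings}\label{sec:strings}

By Lemma \ref{lem:kkt}, the growth of $u^*$ equals the absolute curvature of a taut string. We now show that this curvature is almost a local function of the data.

For $x^-<x<x^+$, let $G$ be the tent function that vanishes outside $(x^-,x^+)$ and satisfies $G''=-\delta_x$ inside. Let $[k]$ denote $k(x)$ minus the value at $x$ of the linear interpolant of $k$ between $x^-$ and $x^+$. Then $G$ is $1$-Lipschitz, $\int G=(x-x^-)(x^+-x)/2$, and $[k]=-\int Gk''$ for $k\in{\cal B}$. The next lemma rests on Kato's inequality \cite{kato}.

\begin{lem}\label{lem:kato}
Let $g$ be taut in $(f,r)$ on $[x^-,x^+]$, and let $k\in{\cal B}$ satisfy $|k-f|<r$ on $(x^-,x^+)$. Then
\[
 \int G\,|g''|\le\int G\,|k''|+2\max\{r(x^-),r(x^+)\}.
\]
\end{lem}

\begin{proof}
With $w=g-k$, the assumptions give $\sgn(w)g''=|g''|$. The function $A=(w^2+\delta)^{1/2}$ satisfies $A''\ge(w/A)w''$, so that
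$\int G\,(w/A)\,w''\le-[A]\le\max A(x^\pm)$. Let $\delta\downarrow0$ and use $|w|\le2r$.
\end{proof}

Let $\chi_{x,\ell}=(1-|\cdot-x|/\ell)_+$, which is $2/\ell$ times a tent function. For $\rho>0$ define
\[
 V_{x,\ell}(f,\rho)=\inf\Big\{\int\chi_{x,\ell}\,|k''|:\ k\in{\cal B},\ |k-f|<\rho\text{ on }[x-\ell,x+\ell]\Big\}.
\]
This is finite, convex in $(f,\rho)$, nonincreasing in $\rho$ and nondecreasing in $\ell$. If $f_1\in C^2$ and $|f_2|\le\delta$, then adding $f_1$ to the competitors shows that
\begin{equation}\label{eq:perturb}
 V_{x,\ell}(f+f_1+f_2,\rho+\delta)\le V_{x,\ell}(f,\rho)+\ell\sup|f_1''| .
\end{equation}
By convexity in $\rho$ and (\ref{eq:perturb}), $V_{x,\ell}$ is continuous in $(f,\rho)$. If $g$ is taut in $(f,r)$ and $r>0$, this continuity and Lemma \ref{lem:kato} give
\begin{equation}\label{eq:sandwich}
 V_{x,\ell}(f,\max r)\le\int\chi_{x,\ell}\,|g''|\le V_{x,\ell}(f,\min r)+\frac{4\max r}{\ell},
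\end{equation}
with the extrema taken over $[x-\ell,x+\ell]$. For a positive integer $K$ we have $\chi_{x,K\ell}=\sum_{|i|<K}(1-|i|/K)\chi_{x+i\ell,\ell}$. Hence, for any $(f,\rho)$,
\begin{equation}\label{eq:refine}
 0\le V_{x,K\ell}-\sum_{|i|<K}\Big(1-\frac{|i|}K\Big)V_{x+i\ell,\ell}\le\frac{4K\rho}{\ell}.
\end{equation}
The first inequality holds because a competitor on the long interval is a competitor on each short one. The second follows from (\ref{eq:sandwich}), applied to a single function that is taut on the long interval.

For $p=(\rho,\mu,\sigma)\in(0,\infty)\times\R\times(0,\infty)$, let $V_{x,\ell}(p)$ denote $V_{x,\ell}(f,\rho)$ for the path $f(x')=\sigma W(x')+\mu x'^2/2$. Adding an affine function to $f$ does not change $V_{x,\ell}$. So $(V_{x+i\ell,\ell}(p))_{i\in\Z}$ is a stationary $1$-dependent sequence, with a law that does not depend on $x$. We write $X^\circ=X-EX$.

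\begin{lem}\label{lem:phi}
\begin{itemize}
\item[(i)] For every $q\ge2$, $\|V^\circ_{0,\ell}(p)\|_q\le C\ell^{1/2}$ for all $\ell\ge1$, locally uniformly in $p$.
\item[(ii)] As $\ell\to\infty$ through powers of $2$, the limit
\[
 \tau^2(p)=\lim\ \ell^{-1}\{\Var V_{0,\ell}(p)+2\Cov(V_{0,\ell}(p),V_{\ell,\ell}(p))\}
\]
exists. Uniformly over such $\ell$, $\ell^{-1/2}\|V_{0,\ell}^\circ(p')-V_{0,\ell}^\circ(p)\|_2\to0$ as $p'\to p$.
\item[(iii)] There is a convex, continuously differentiable function $\Phi$, nonincreasing in $\rho$, such that $0\le\Phi(p)-\ell^{-1}EV_{0,\ell}(p)\le4\rho/\ell^2$ for all $\ell\ge1$.
\item[(iv)] We have $\displaystyle\Big|\Phi(\rho,\mu,\sigma)-\frac{\pi^2\sigma^4}{24\rho^3}\Big|\le|\mu|$.
\end{itemize}
\end{lem}

\begin{proof}
$(i)$ {\em Moments.} Write $\ell=2^k\ell_0$ with $1\le\ell_0<2$. Let $A$ be the H\"older constant of order $1/3$ of $f$ on $[-2,2]$. The linear interpolant of $f$ with mesh $\delta<(\rho/A)^3$ is a competitor for $V_{0,\ell_0}$, and its slopes are at most $\rho/\delta$ in absolute value. Thus $V_{0,\ell_0}\le C(1+A^6)$, which has all moments. By (\ref{eq:refine}),
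\[
 \Delta_{x,L}:=V_{x,L}-\tfrac12V_{x-L/2,L/2}-V_{x,L/2}-\tfrac12V_{x+L/2,L/2}\in[0,16\rho/L].
\]
Telescoping over the scales gives
\begin{equation}\label{eq:scales}
 V_{0,\ell}=\sum_{x\in\ell_0\Z}\chi_{0,\ell}(x)V_{x,\ell_0}
 +\sum_{L=2\ell_0,4\ell_0,\ldots,\ell}\ \sum_{x\in L\Z}\chi_{0,\ell}(x)\Delta_{x,L}.
\end{equation}
Each sum over $x$ has $1$-dependent terms. The Marcinkiewicz--Zygmund inequality, applied to the odd and the even terms separately, yields
\begin{equation}\label{eq:MZ}
 \ell^{-1/2}\|V^\circ_{0,\ell}\|_q\le C\|V_{0,\ell_0}\|_q+C\sum_LL^{-1/2}\|\Delta_{0,L}\|_q ,
\end{equation}
which is bounded.

$(ii)$ {\em The variance.} Denote the expression under the limit by $\tau_\ell^2$. Then $\tau_\ell=\lim_{K}(K\ell)^{-1/2}\|\sum_{i=1}^KV^\circ_{i\ell,\ell}\|_2$. Up to two end terms,
$\sum_{i=1}^KV_{2i\ell,2\ell}$ equals $\sum_{i=1}^{2K}V_{i\ell,\ell}+\sum_{i=1}^K\Delta_{2i\ell,2\ell}$. So $|\tau_{2\ell}-\tau_\ell|\le C\ell^{-3/2}$, and the limit exists. By (\ref{eq:scales}), the bound (\ref{eq:MZ}) also holds for the differences between the values at $p'$ and at $p$. Dominated convergence then gives the second claim.

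$(iii)$ {\em The mean.} Let $a_\ell=\ell^{-1}EV_{0,\ell}$. By (\ref{eq:refine}), $a_{K\ell}\in[a_\ell,a_\ell+4\rho/\ell^2]$ for all $K$. Since $La_L$ is nondecreasing, every limit point of $a_L$ as $L\to\infty$ lies in this interval. As $\ell$ is arbitrary, $\Phi=\lim a_L$ exists and satisfies the stated bound. It inherits convexity and monotonicity, and Brownian scaling gives
\begin{equation}\label{eq:scaling}
 \Phi(\rho,\mu,\sigma)=\sigma^4\rho^{-3}\,\Phi(1,\mu\rho^3\sigma^{-4},1).
\end{equation}
It thus suffices to prove continuous differentiability in $\mu$ when $\rho=\sigma=1$. We have
\[
 \Phi(1,\mu,1)=EV_{0,1}+\sum_{L=2,4,8,\ldots}L^{-1}E\Delta_{0,L}.
\]
By the Cameron--Martin formula each term is continuously differentiable in $\mu$, and
\[
 \frac{d}{d\mu}E\Delta_{0,L}=E\Big(\Delta_{0,L}\int_{-L}^Lx\,dW(x)\Big)=O(L^{-1}L^{3/2})
\]
uniformly in $\mu$. The differentiated series has terms $O(L^{-1/2})$, and converges uniformly.

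$(iv)$ {\em The constant.} By (\ref{eq:perturb}) and (\ref{eq:scaling}) we need only show that $\Phi(1,0,1)=\pi^2/24$. Let ${\cal E}_L(\rho)$ be the minimum of $\int_0^Lk'^2$ subject to $|k-W|\le\rho$, with $k=W$ at $0$ and $L$. By \cite[Theorem 1.1 and Section 7.2]{LP}, ${\cal E}_L(\rho)/L\toP\pi^2/(24\rho^2)$. Let $k$ be the minimiser for $\rho$, and $g$ the minimiser for $\rho=1$. Since $g$ is taut,
\[
 {\cal E}_L(\rho)-{\cal E}_L(1)\ge-2\int(k-g)\,g''\ge-2(\rho-1)\int|g''| .
\]
Divide by $L$, let $L\to\infty$, and then let $\rho\to1$ from either side. This gives $L^{-1}\int|g''|\toP\pi^2/24$.

Now fix $\ell$, take $L=K\ell$, and use $\sum_{i=0}^K\chi_{i\ell,\ell}=1$ on $[0,L]$. The terms with $i=0$ and $i=K$ contribute $O_P(1)$ to $\int|g''|$. This follows from (\ref{eq:sandwich}), because $g$ stays taut when $g$ and $W$ are extended by odd reflection about their end points. For the other terms, (\ref{eq:sandwich}) and the law of large numbers give $a_\ell\le\pi^2/24\le a_\ell+4/\ell^2$. Let $\ell\to\infty$.
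\end{proof}

\section{The limit results for the joint estimator}\label{sec:limits}

We begin by rescaling, so that the tube has a width of order one. Let $d_n=n^{-1/3}$ if $\alpha<1/3$, and $d_n=\eps_n$ if $\alpha\ge1/3$. Put
\[
 \nu_n=(d_n/n)^{1/2},\qquad\omega_n=(nd_n^3)^{1/2},\qquad b_n=d_n/\eps_n .
\]
Then $(\omega_n,b_n)\to(\omega,b)$, where $(\omega,b)$ is $(1,0)$, $(\lambda^{3/2},1)$ or $(0,1)$, according as $\alpha$ is below, equal to or above $1/3$. For $0\le x\le1/d_n$ define
\[
 (f,g,r,y)(x)=\nu_n^{-1}(\bar S,\ S^*,\ R,\ U^*-U)(d_nx),\qquad v_k(x)=d_n^{-1/2}Z_{n,k}(d_nx).
\]
By Lemma \ref{lem:kkt}, $g$ is taut in $(f,r)$, $r$ vanishes at both end points, and
\begin{equation}\label{eq:m}
 y''=m-\omega_nu'(d_nx)\,dx,\qquad m\ge|g''|,\qquad m=|g''|\ \text{ on }\{r>0\}.
\end{equation}
We shall use blocks of a length $\ell\asymp\eps_n^{-1/3}$. Let
\[
 \eta_n=\ell^{-2}+d_n\ell^{3/2}\log n+(nd_n)^{-1/2}\log n .
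\]
Then $\eta_n\to0$, and $\eta_n=o(\eps_n^{1/2})$ if $\alpha<1/3$. By Lemma \ref{lem:kmt},
\begin{equation}\label{eq:local}
 f=\nu_n^{-1}S(d_n\cdot)+v_1+O_P(\eta_n),\qquad r=\eps_nv_2-\eps_n^2y+O_P(\eta_n).
\end{equation}
Here and below, all $O_P$ and $o_P$ terms are uniform in the points, indices and intervals involved.

Write $\sigma_{n,1}^2=(\Sigma_n)_{11}$. There are independent Brownian motions $W$ and $W^\perp$ such that
\begin{equation}\label{eq:BM}
 dv_1=\sigma_{n,1}(d_nx)\,dW,\qquad dv_2=c_{n,1}(d_nx)\,dW+c_{n,2}(d_nx)\,dW^\perp,
\end{equation}
with nonrandom functions $c_{n,1}\to0$ and $c_{n,2}\to\sigma_2$ uniformly. By Gaussian tail bounds and a union bound, with probability tending to one,
\begin{equation}\label{eq:modulus}
 |W(x)-W(x')|+|v_2(x)-v_2(x')|\le(1+|x-x'|)^{1/2}\log n\quad\text{on }[0,1/d_n].
\end{equation}

Take a nonrandom grid $(x_j)$ with spacing $\ell$, and consider those $j$ for which $I_j=[x_j-\ell,x_j+\ell]\subset[0,1/d_n]$. Put $t_j=d_nx_j$, $\chi_j=\chi_{x_j,\ell}$ and
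\[
 \Phi_j(\rho)=\ell^{-1}V_{x_j,\ell}\big(\rho,\omega_ns'(t_j),\sigma_{n,1}(t_j)\big).
\]

\begin{lem}\label{lem:blocks}
Let ${\cal K}\subset(0,\infty)$ be a compact interval.
\begin{itemize}
\item[(i)] The differences $\Phi_j(\rho)-\Phi(\rho,\omega s'(t_j),\sigma_1(t_j))$, and their one-sided derivatives in $\rho$, are $o_P(1)$ uniformly in $j$ and $\rho\in{\cal K}$.
\item[(ii)] Uniformly over $j$, over continuous $\varphi:I_j\to{\cal K}$ and over $k$ taut in $(f,\varphi)$ on $I_j$,
\[
 \Big|\ell^{-1}\int\chi_j|k''|-\Phi_j(\varphi(x_j))\Big|\le O_P(1)\,(\eta_n+\osc_{I_j}\varphi).
\]
\end{itemize}
\end{lem}

\begin{proof}
$(i)$ For fixed $\rho$ and $\delta>0$, Lemma \ref{lem:phi}$(i)$ gives $P(\max_j|\Phi_j^\circ(\rho)|>\delta)\le Cn\ell^{-q/2}$. This tends to zero if $q$ is large. Lemma \ref{lem:phi}$(iii)$ takes care of the means, and monotonicity gives uniformity in $\rho$. The one-sided derivatives of the convex function $\Phi_j$ lie between its difference quotients with steps $\pm\delta$. Since $\partial_\rho\Phi$ is uniformly continuous on compact sets, the derivatives converge too.

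$(ii)$ Integration by parts and (\ref{eq:modulus}) show that, on $I_j$,
\[
 v_1-v_1(x_j)=\sigma_{n,1}(t_j)(W-W(x_j))+O_P(d_n\ell^{3/2}\log n).
\]
The second derivative of $\nu_n^{-1}S(d_n\cdot)$ on $I_j$ is $\omega_ns'(t_j)+O(d_n\ell)$. So $f$ differs from the path that defines $\Phi_j$ by a function with second derivative $O(\eta_n)$ and a remainder $O_P(\eta_n)$. By (\ref{eq:perturb}) and (\ref{eq:sandwich}),
\[
 \Phi_j(\max\varphi+O_P(\eta_n))-O(\eta_n)\le\ell^{-1}\int\chi_j|k''|\le\Phi_j(\min\varphi-O_P(\eta_n))+O(\eta_n).
\]
By $(i)$, the Lipschitz constants of the $\Phi_j$ on compact sets are uniformly $O_P(1)$.
\end{proof}

We next show that the tube obeys a comparison principle for the operator
\[
 {\cal L}\phi=b^2\phi''+F(t,\phi),\qquad F(t,\rho)=\Phi(\rho,\omega s'(t),\sigma_1(t))-\omega u'(t).
\]

\begin{lem}\label{lem:comparison}
Let $\phi\in C^2[0,1]$ be strictly positive, and put $\phi_n=\phi(d_n\cdot)$. If ${\cal L}\phi<0$ on $[0,1]$, then $r\le\phi_n+o_P(1)$. If ${\cal L}\phi>0$ on $[0,1]$, then $r\ge\phi_n-\max\{\phi(0),\phi(1)\}-o_P(1)$.
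\end{lem}

\begin{proof}
Let $k$ be taut in $(f,\phi_n)$. Consider any $x^-<x<x^+$ in $[0,1/d_n]$, with tent function $G$, and put $A=1+\eps_n^2\int G$.

$(i)$ {\em The curvature of $k$.} Choose a grid that contains $0$ and $1/d_n$. Let $\varkappa$ be the measure $|k''|$ minus the measure with density $\Phi(\phi,\omega s',\sigma_1)(d_n\cdot)$. By Lemma \ref{lem:blocks}, $\int\chi_j\,d\varkappa=o_P(\ell)$ and $\int\chi_j\,d|\varkappa|=O_P(\ell)$. The function $G$ is $1$-Lipschitz, has at most three kinks, and vanishes at $0$ and $1/d_n$. So $|G-\sum_jG(x_j)\chi_j|$ is bounded by $\ell$ times a sum of at most six of the $\chi_j$. Hence
\[
 \eps_n^2\Big|\int G\,d\varkappa\Big|\le o_P(1)\,\eps_n^2\int G+O_P(\eps_n^2\ell^2)=o_P(1)A .
\]

$(ii)$ {\em The noise.} Let $D=\min(x-x^-,x^+-x)$, so that $\int G\ge D^2/2$. The bracket $[v_2]$ is a combination of the increments of $v_2$ on the two sides of $x$, in which the longer side has weight $D/(x^+-x^-)$. By (\ref{eq:modulus}),
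\[
 \eps_n|[v_2]|\le2\eps_n(1+D)^{1/2}\log n\le C\eps_n^{1/2}(\log n)A=o(1)A .
\]

$(iii)$ {\em The comparison.} From (\ref{eq:m}), (\ref{eq:local}) and these two bounds we get
\begin{equation}\label{eq:bracket}
 [r-\phi_n]=\eps_n^2\int G\,(m-|k''|)+\eps_n^2\int G\,({\cal L}\phi)(d_n\cdot)+o_P(1)A .
\end{equation}
Suppose that ${\cal L}\phi\le-c<0$ and $r(x)>\phi_n(x)$. Take $(x^-,x^+)$ to be the component of $\{r>\phi_n\}$ that contains $x$. Then $r=\phi_n$ at $x^\pm$. Inside the component $m=|g''|$ and $|k-f|<r$. By Lemma \ref{lem:kato}, the first term on the right of (\ref{eq:bracket}) is at most $2\eps_n^2\max\phi$. Thus
\[
 r(x)-\phi_n(x)\le o_P(1)-(c-o_P(1))\,\eps_n^2\int G ,
\]
which proves the first claim.

Suppose instead that ${\cal L}\phi\ge c>0$, and use a component of $\{r<\phi_n\}\cap(0,1/d_n)$. At its end points $r-\phi_n\ge-\max\{\phi(0),\phi(1)\}$. Inside it $|g-f|<\phi_n$ and $m\ge|g''|$. Lemma \ref{lem:kato}, with $g$ and $k$ interchanged, shows that the first term on the right of (\ref{eq:bracket}) is at least $-2\eps_n^2\max\phi$. The second claim follows in the same way.
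\end{proof}

\begin{lem}\label{lem:tube}
If $\alpha<1/3$, there is a unique positive function $\psi$ on $[0,1]$ such that
\begin{equation}\label{eq:psi1}
 \Phi(\psi(t),s'(t),\sigma_1(t))=u'(t).
\end{equation}
It is continuously differentiable, and $\partial_\rho F(t,\psi(t))<0$. If $\alpha\ge1/3$, there is a unique $\psi\in C[0,1]\cap C^2(0,1)$, positive on $(0,1)$, such that
\begin{equation}\label{eq:psi2}
 -\psi''=\Phi(\psi,\omega s',\sigma_1)-\omega u',\qquad\psi(0)=\psi(1)=0 .
\end{equation}
In both cases $R/\nu_n\toP\psi$ uniformly on compact subsets of $(0,1)$, and
\begin{equation}\label{eq:sum}
 s^*(t_0)-s(t_0)=O_P((nd_n)^{-1/2}).
\end{equation}
\end{lem}

\begin{proof}
By Lemma \ref{lem:phi}$(iv)$, $F(t,\rho)\to\infty$ as $\rho\downarrow0$, uniformly in $t$.

$(i)$ {\em The case $\alpha<1/3$.} By Lemma \ref{lem:phi}$(iv)$ again, $F(t,\infty)\le|s'(t)|-u'(t)<0$. The convex nonincreasing function $F(t,\cdot)$ therefore has exactly one zero, and its derivative there is negative. The implicit function theorem gives $\psi\in C^1$. For $\delta>0$, apply Lemma \ref{lem:comparison} to a smooth $\phi$ with $\psi<\phi<\psi+\delta$. Then apply it to a smooth $\phi$ with $0<\phi<\psi$, which is at most $\delta$ at $0$ and $1$, and exceeds $\psi-\delta$ on $[\delta,1-\delta]$. The convergence follows.

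$(ii)$ {\em The case $\alpha\ge1/3$.} Suppose that ${\cal L}\phi_1\ge{\cal L}\phi_2-\delta$ on $(0,1)$, and that $\phi_1\le\phi_2+\delta$ at $0$ and $1$. Since $F$ is nonincreasing in $\rho$, we have $(\phi_1-\phi_2)''\ge-\delta$ wherever $\phi_1>\phi_2$. Hence $\phi_1\le\phi_2+2\delta$. This maximum principle gives uniqueness.

For small $c>0$, Schauder's theorem provides solutions $\phi_c^\pm\in C^2[0,1]$ of
\[
 \phi''+F(t,\max(\phi,c))=\mp c,\qquad\phi(0)=\phi(1)=c,
\]
because the nonlinearity is bounded and continuous. They are concave where they are below $c$. So $\phi_c^\pm\ge c$, and ${\cal L}\phi_c^\pm=\mp c$. By the maximum principle both families converge uniformly, as $c\downarrow0$, to the same function $\psi\ge0$. There is a $c_0>0$ such that $(\phi_c^\pm)''\le-1$ wherever $\phi_c^\pm\le c_0$. Thus $\psi$ is strictly concave where $\psi<c_0$, and has no zero in $(0,1)$. Passing to the limit gives (\ref{eq:psi2}). Lemma \ref{lem:comparison}, applied to $\phi_c^\pm$, gives the convergence.

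$(iii)$ {\em The sum.} Let $x_0=t_0/d_n$. On $[x_0-2,x_0+2]$ we have $r\toP\psi(t_0)>0$. There $f$ equals $\sigma_1(t_0)W$, plus a function with bounded second derivative, plus $o_P(1)$. By (\ref{eq:perturb}) and (\ref{eq:sandwich}) with $\ell=2$, we get $|g''|([x_0-1,x_0+1])=O_P(1)$. Hence
\[
 g'(x_0)=f(x_0+1)-f(x_0)+O_P(1)=(d_n/\nu_n)s(t_0)+O_P(1),
\]
which is (\ref{eq:sum}).
\end{proof}

We can now state the first main result. For $\alpha<1/3$ put
\[
 p_0=(\psi(t_0),s'(t_0),\sigma_1(t_0)),\qquad\kappa=(-\partial_\rho\Phi(p_0))^{1/2}>0,\qquad\tau^2=\tau^2(p_0).
\]

\begin{theorem}\label{thm:normal}
Let $0<\alpha<1/3$, and let $\psi$ be given by (\ref{eq:psi1}). Then
\[
 \beta_1^*(t_0)-\beta_1(t_0)=n^{-1/3}\eps_n^{-1/2}\,\xi_n-\tfrac12\,n^{-2/3}\eps_n^{-2}\,(\psi'(t_0)+o_P(1)),
\]
where
\[
 \xi_n\tod N\Big(0,\ \frac1{16}\Big(\kappa\,\sigma_2^2(t_0)+\frac{\tau^2}{\kappa}\Big)\Big).
\]
Moreover $\beta_2^*(t_0)-\beta_2(t_0)=-(\beta_1^*(t_0)-\beta_1(t_0))+O_P(n^{-1/3})$. In particular the limit distribution is centred normal for $\alpha<2/9$. For $\alpha=2/9$ it is normal with mean $-\frac12\lambda^{-3/2}\psi'(t_0)$.
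\end{theorem}

\begin{proof}
Write $\eps=\eps_n$ and $\delta_n=\eps^{1/2}+b_n$. Let $\ell\asymp\eps^{-1/3}$ be a power of $2$, and put $\theta=\eps\ell$ and $J=\lceil\theta^{-1}\log^2n\rceil$. We use the grid $x_j=t_0/d_n+j\ell$, $|j|\le J+1$. Since $t_j-t_0=b_n\theta j$, we have $\max|t_j-t_0|\to0$. By Lemma \ref{lem:tube}, $r\toP\psi(t_0)$ uniformly on $\bigcup I_j$. Define $\psi_n$ by (\ref{eq:psi1}) with $\sigma_{n,1}$ in place of $\sigma_1$. By the implicit function theorem, $\psi_n\to\psi$ in $C^1$.

$(i)$ {\em The tube is nearly constant on each block.} For $x\in\bigcup I_j$, (\ref{eq:local}), (\ref{eq:modulus}) and Lemma \ref{lem:tube} give $y(x\pm1/\eps)-y(x)=O_P(\eps^{-2})$. Since $y''\ge-C\,dx$, it follows that $y'(x)=O_P(1/\eps)$. Using (\ref{eq:local}) once more,
\begin{equation}\label{eq:osc}
 \osc_{I_j}r=O_P(\eps\ell^{1/2}\log n+\eps\ell+\eta_n)=o_P(\eps^{1/2}).
\end{equation}

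$(ii)$ {\em A linear difference equation.} Define
\begin{align*}
 Q_j&=\eps\{v_2(x_j)-v_2(x_0)\}-\{\psi_n(t_j)-\psi_n(t_0)\},\\
 X_j&=\eps^2y(x_j)-\eps v_2(x_0)+\psi_n(t_0),\qquad\qquad \zeta_j=\Phi_j^\circ(\psi_n(t_j)).
\end{align*}
By (\ref{eq:local}), $r(x_j)=\psi_n(t_j)+Q_j-X_j+O_P(\eta_n)$. The variables $Q_j$, $\zeta_j$ and $X_j$ are all uniformly $o_P(1)$, by (\ref{eq:modulus}), Lemma \ref{lem:blocks}$(i)$ and the convergence of $r$. From (\ref{eq:m}), (\ref{eq:osc}) and Lemma \ref{lem:blocks},
\[
 \frac{X_{j+1}-2X_j+X_{j-1}}{\theta^2}=\frac1\ell\int\chi_j\,y''
 =\Phi_j(\psi_n(t_j)+Q_j-X_j)-u'(t_j)+o_P(\eps^{1/2}).
\]
By Lemma \ref{lem:phi}$(iii)$, $E\Phi_j(\psi_n(t_j))=u'(t_j)+O(\ell^{-2})$. By Lemma \ref{lem:blocks}$(i)$, the slope of $\Phi_j$ between $\psi_n(t_j)$ and $\psi_n(t_j)+Q_j-X_j$ is $-\kappa^2+o_P(1)$. Therefore, for $|j|\le J$,
\begin{equation}\label{eq:difference}
 \kappa^2X_j-\frac{X_{j+1}-2X_j+X_{j-1}}{\theta^2}=\kappa^2Q_j-\zeta_j+e_j,
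\end{equation}
where
\begin{equation}\label{eq:e}
 |e_j|\le o_P(1)\,(\eps^{1/2}+|Q_j|+|X_j|).
\end{equation}

$(iii)$ {\em The remainder is negligible.} Define $\kappa_n>0$ by $2\cosh(\kappa_n\theta)=2+\kappa^2\theta^2$, so that $\kappa_n\to\kappa$. The Green function on $\Z$ of the left side of (\ref{eq:difference}) is
$\Gamma_j=\theta^2e^{-\kappa_n\theta|j|}/(2\sinh(\kappa_n\theta))$. Thus
\begin{equation}\label{eq:green}
 X_j=\sum_{|i|\le J}\Gamma_{j-i}(\kappa^2Q_i-\zeta_i+e_i)+H_j,\qquad|j|\le J+1,
\end{equation}
where $H$ solves the homogeneous equation and $H_{\pm(J+1)}=O_P(1)$. It follows that $|H_j|\le O_P(1)e^{-\kappa_n\theta(J+1-|j|)}$.

We use the norm $\|a\|=\theta\sum_{|j|\le J}e^{-\kappa\theta|j|/2}|a_j|$. In this norm, convolution with $\Gamma$ is bounded uniformly for large $n$. Since $\theta J\ge\log^2n$, both $\|H\|$ and $H_{\pm1}$ are $o_P(n^{-c})$ for every $c$. Further,
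\[
 E|Q_j|\le C(\eps\theta|j|)^{1/2}+Cb_n\theta|j|,\qquad
 E\Big|\sum_i\Gamma_{j-i}\zeta_i\Big|\le C(\theta/\ell)^{1/2}=C\eps^{1/2},
\]
where the second bound uses $1$-dependence and Lemma \ref{lem:phi}$(i)$. So $\|Q\|=O_P(\delta_n)$, and (\ref{eq:e}) and (\ref{eq:green}) give $\|X\|\le O_P(\delta_n)+o_P(1)\|X\|$. Hence $\|X\|=O_P(\delta_n)$ and $\|e\|=o_P(\delta_n)$.

By Lemma \ref{lem:blocks} we have $|y''|(I_0)=O_P(\ell)$, so that $(X_1-X_{-1})/(2\theta)=\eps y'(x_0)+O_P(\eps\ell)$. Now (\ref{eq:green}) yields
\begin{equation}\label{eq:linear}
 \eps y'(x_0)=\sum_{|i|\le J}w_i(\kappa^2Q_i-\zeta_i)+o_P(\delta_n),
\end{equation}
with
\[
 w_i=\frac{\Gamma_{1-i}-\Gamma_{-1-i}}{2\theta}=\frac\theta2\sgn(i)\,e^{-\kappa_n\theta|i|}.
\]

$(iv)$ {\em The three leading terms.} Since $\kappa^2\sum_iw_i\theta i\to1$, the nonrandom part of $Q$ contributes $-b_n(\psi'(t_0)+o(1))$ to (\ref{eq:linear}).

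After summation by parts, the random part of $Q$ contributes
\begin{equation}\label{eq:kernel}
 \eps\int K_n(\eps(x-x_0))\,dv_2(x),\qquad\text{where}\quad K_n\to\frac\kappa2e^{-\kappa|\cdot|}\quad\text{in }L^2(\R).
\end{equation}
This is Gaussian, with variance $\eps(\kappa\sigma_2^2(t_0)/4+o(1))$. By (\ref{eq:BM}) it equals, up to $o_P(\eps^{1/2})$, a variable that is independent of $W$, and hence of the $\zeta_i$.

By Lemma \ref{lem:phi}$(ii)$ and $1$-dependence, replacing $\zeta_i$ by $\ell^{-1}V^\circ_{x_i,\ell}(p_0)$ changes $\sum w_i\zeta_i$ by $o_P(\eps^{1/2})$. Consider the centred $1$-dependent array $\eps^{-1/2}w_i\ell^{-1}V^\circ_{x_i,\ell}(p_0)$. Since $\sum w_i^2\sim\sum w_iw_{i+1}\sim\theta/(4\kappa)$, the variance of its row sum tends to $\tau^2/(4\kappa)$. By Lemma \ref{lem:phi}$(i)$, the sum of the second moments in a row is bounded, and the sum of the fourth moments is $O(\theta)\to0$. Under these conditions the central limit theorem for $m$-dependent arrays \cite{orey} gives $\eps^{-1/2}\sum w_i\zeta_i\tod N(0,\tau^2/(4\kappa))$.

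Finally, $u^*(t_0)-u(t_0)=n^{-1/3}y'(x_0)$, while $\beta_1^*=(s^*+u^*)/2$ and $\beta_2^*=(s^*-u^*)/2$. The theorem follows from (\ref{eq:linear}) and (\ref{eq:sum}).
\end{proof}

\begin{note}
The term (\ref{eq:kernel}) corresponds to the stochastic error of a kernel estimator of $u$, with the two-sided exponential kernel and bandwidth $n^{-1/3}/(\kappa\eps_n)$. The term involving $\tau$ comes from the noise in the well determined direction $s$. At $\alpha=2/9$ the rate is $(n\eps_n^2)^{2/5}$. This is the usual rate for a twice differentiable function and $n\eps_n^2$ observations.
\end{note}

\begin{note}
Differentiating (\ref{eq:psi1}) gives $\kappa^2\psi'=s''\partial_\mu\Phi+\sigma_1'\partial_\sigma\Phi-u''$ at $t_0$. So the bias vanishes only when these three terms balance. If $s'(t_0)=0$, then Lemma \ref{lem:phi}$(iv)$ and the symmetry of $\Phi$ in $\mu$ give, at $t_0$,
\[
 \psi=\Big(\frac{\pi^2\sigma_1^4}{24u'}\Big)^{1/3},\qquad\kappa^2=\frac{3u'}{\psi},\qquad
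 \psi'=\frac\psi3\Big(\frac{4\sigma_1'}{\sigma_1}-\frac{u''}{u'}\Big).
\]
\end{note}

At $\alpha=1/3$ the bandwidth no longer tends to zero. The second main result describes this case and those beyond it.

\begin{theorem}\label{thm:inconsistent}
Let $1/3\le\alpha<1/2$, and let $\psi$ be given by (\ref{eq:psi2}). Then
\[
 (n\eps_n^3)^{1/2}\big(\beta_1^*(t_0)-\beta_1(t_0),\ \beta_2^*(t_0)-\beta_2(t_0)\big)\toP\tfrac12\psi'(t_0)\,(-1,1).
\]
If $\alpha=1/3$, the joint estimator is inconsistent on a nonempty open set of points $t_0$. If $\alpha>1/3$, then $\psi''=-\pi^2\sigma_1^4/(24\psi^3)$, and $|\beta_k^*(t_0)|\toP\infty$ for $k=1,2$ and for all $t_0\in(0,1)$ except one.
\end{theorem}

\begin{proof}
Here $\omega_n=(n\eps_n^3)^{1/2}$ and $R/\nu_n=\omega_n(\bar U-U^*)$. By Lemma \ref{lem:kmt}, $\omega_n(\bar U-U)=o_P(1)$. So Lemma \ref{lem:tube} gives $\omega_nU^*\toP\omega U-\psi$ on $(0,1)$. The functions $\omega_nU^*$ are convex and their limit is differentiable. Bounding the derivative by difference quotients, we get $\omega_n(u^*(t_0)-u(t_0))\toP-\psi'(t_0)$. Together with (\ref{eq:sum}) this proves the limit. The function $\psi$ is not constant, so the open set $\{\psi'\ne0\}$ is not empty. If $\alpha>1/3$ then $\omega=0$, and Lemma \ref{lem:phi}$(iv)$ gives the equation. Then $\psi$ is strictly concave, and $\psi'$ has exactly one zero.
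\end{proof}

We can now answer the question asked in the introduction.

\begin{cor}\label{cor:compare}
For $k=1,2$,
\[
 \frac{|\beta_k^*(t_0)-\beta_k(t_0)|}{|\tilde\beta_k(t_0)-\beta_k(t_0)|}\toP
 \begin{cases}0&\text{if }0<\alpha<1/4,\\ \infty&\text{if }1/4<\alpha<1/2\text{ and }\psi'(t_0)\ne0.\end{cases}
\]
\end{cor}

\begin{proof}
The limit in Proposition \ref{pr:chernoff} has no atom at zero. After multiplication by $(n\eps_n^2)^{1/3}$, the two terms in Theorem \ref{thm:normal} have orders $\eps_n^{1/6}$ and $(n\eps_n^4)^{-1/3}$. This settles the case $\alpha<1/3$, and Theorem \ref{thm:inconsistent} settles the rest.
\end{proof}

\begin{note}
The survival data enter the proofs only through Lemma \ref{lem:kmt}. Suppose instead that we observe $(\beta_1(i/n),\beta_2(i/n))$, $i\le n$, with independent bivariate normal errors. Let the sum and the difference of the two error coordinates be independent, with variances $1$ and $\eps_n^{-2}$. The conclusion of Lemma \ref{lem:kmt} then holds for the interpolated partial sums divided by $n$, with $\sigma_1=\sigma_2=1$. So both theorems hold for $\beta^*$, which is now the maximum likelihood estimator in the bivariate isotonic regression model of \cite{SIK}. For $\alpha>1/3$ one finds $\psi(t)=(\pi^2/6)^{1/4}\sqrt{t(1-t)}$, and thus
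\[
 (n\eps_n^3)^{1/2}\beta_1^*(t_0)\toP\Big(\frac{\pi^2}6\Big)^{1/4}\frac{2t_0-1}{4\sqrt{t_0(1-t_0)}},
\]
a limit that does not depend on the true functions.
\end{note}

\section{Discussion}\label{sec:discussion}

We have obtained the pointwise asymptotics of the joint projection over the range $0<\alpha<1/2$, in all of which the componentwise estimator is consistent. For two indicator covariates the results can be read in terms of the number of individuals for whom the indicators disagree. The joint estimator has a centred normal limit when this number is a power of $n$ above $n^{5/9}$. It has the better rate above $n^{1/2}$, and it is consistent only above $n^{1/3}$. The componentwise construction of \cite{AM} thus loses efficiency under moderate collinearity, and avoids a breakdown under severe collinearity.

The gain is at most by a factor of order $\eps_n^{1/6}$, and we make no claim about its size in small samples. It is proved for fixed smooth parameter functions, and is not a minimax statement of the kind given in \cite{AM}.

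Changing the sign of $z_1$ shows that the theorems also cover two decreasing effects whose covariates have correlation tending to $-1$. They do not cover two effects that are monotone in the same direction and whose covariates have correlation tending to $+1$. Nor have we treated metrics that vary with time. For continuous covariates the proofs apply whenever the conclusion of Lemma \ref{lem:kmt} holds, which we have not verified. Finally, $\Phi$ and $\tau$ are universal functions, defined by limits that converge at known rates, but we have a closed form only for $\Phi$ at $\mu=0$.

\end{document}
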